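\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\em #1}}

\title{A Short Proof of Bank Conflict Free Comparison-based Sorting On GPUs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Sitchinava and Weichert showed that $P$ warps of $w$ threads, each warp with
$M=w^2$ cells of shared memory, can sort $N$ keys with coalesced accesses and
no bank conflicts in $\Oh(\frac{N}{Pw}(1+\log^2 w\log\frac Nw))$ time and
$\Oh(1+\log\frac NM)$ parallel scans of global memory. Their proof assumes
$P^2M=\Oh(N)$. We give a short, self-contained proof of these guarantees,
in the same model and under the same assumption, using a simpler mergesort.
Its only subroutines are a binary search and Pratt's Shellsort, written as
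a repeated median of three cells. Every memory access goes to consecutive
addresses, so coalescing and freedom from bank conflicts need no further
argument.
\end{abstract}

\section{Introduction}

A GPU reaches its full speed only when its threads access memory in
favorable patterns. Sorting is a natural test of whether such patterns can be
guaranteed for every input. Sitchinava and Weichert~\cite{SW} gave the first
comparison-based algorithm with a worst-case analysis of this kind. The
purpose of this paper is to prove their result with as little machinery as
possible.

\subsection{Brief introduction to GPU organization}

Threads run in lock-step groups of $w$, called {\em warps}, and warps are
collected into {\em cooperative thread arrays (CTAs)}. Besides the private
registers of a thread, two kinds of memory matter here.
\begin{itemize}
\item {\em Global memory} is large and common to all CTAs. An access by a warp
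is {\em coalesced} if the requested addresses are consecutive.
\item {\em Shared memory} is small and belongs to one CTA. Its cell $j$ lies
in {\em bank} $j \bmod w$. A {\em bank conflict} occurs when two threads of a
warp address the same bank in the same step.
\end{itemize}

\subsection{Effects of bank conflicts on runtime}

Requests to one bank are served one at a time, so a single instruction can
slow down by a factor of $w$. The effect is visible in
measurements~\cite{SW,MMS}. Counting instructions therefore gives a reliable
time bound only after conflicts have been ruled out.

\subsection{Past work on sorting on GPUs}

The algorithm of~\cite{SW}, BCFMergesort, treats shared memory as a matrix and
sorts it with ShearSort~\cite{shear}. It runs Batcher's network~\cite{batcher}
on the rows and reaches the columns by transposition. A shortened ShearSort,
justified by the 0-1 principle, merges pages of two streams as in
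warpsort~\cite{ye}. When few streams remain, the algorithm samples splitters,
sorts them, moves the data into buckets and merges again with padding. The
analysis covers each of these phases. Its bound on bucket sizes is for
distinct keys.

Later work improved the bounds. Afshani and Sitchinava~\cite{AS} sort inside
shared memory in optimal time, using layout conversions and a 0-1 analysis of
dirty rows and columns. Berney and Sitchinava~\cite{BS} reschedule the
accesses of thread-level merging to remove its conflicts. Closest to this
paper is the multiway mergesort of Casanova et al.~\cite{MMS}, which needs
fewer global accesses than~\cite{SW} and replaces sampling by exact
partitioning. It keeps ShearSort and transposition for the base case, and
merges with a heap of blocks and a bitonic network.

We build on two older ideas. The first is Pratt's Shellsort with gaps
$2^a3^b$~\cite{pratt}. Its usual proof invokes the theorem that sorting at
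one gap preserves sortedness at another~\cite{galekarp,knuth}. That theorem
can be derived from monotonicity and shift invariance, as is done for example
in~\cite{shell26}, and we use the same principle. The second idea is to cut a
merge at a prescribed output position by binary search. It goes back to Akl
and Santoro~\cite{akl} and is known as co-ranking~\cite{corank} or Merge
Path~\cite{mergepath,gpumergepath}. Confining successive searches to a short
window is also taken from~\cite{mergepath}.

\subsection{Our Contributions}

We reprove the main result of~\cite{SW} (Lemma~2 there, together with the
absence of bank conflicts and the coalescing of global accesses). Let $P$ warps
each have $M=w^2$ cells of shared memory, and assume $P^2M=\Oh(N)$, as the
proof in~\cite[Appendix~B]{SW} does when it bounds the padding. We sort $N$
arbitrary keys in
\[
\Oh\!\left(\frac{N}{Pw}\,\log^2 w\,\Bigl(1+\log\frac NM\Bigr)\right)
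\]
time and $\Oh(1+\log\frac NM)$ parallel scans (Theorem~\ref{thm:main}). This
is within the bounds of~\cite{SW}. The guarantees are obtained for a
different algorithm, which we call {\em MedianMergesort}.

The simplification comes from one observation. A pass of Pratt's algorithm
with gap $h$ replaces $x_i$ by the median of $x_{i-h}$, $x_i$ and $x_{i+h}$.
This formula proves the algorithm correct in a few lines. It also shows that a
pass only reads three shifted copies of the array, which cannot cause a bank
conflict. We know of no earlier use of this formulation, but the sorting
method itself is Pratt's.

The same routine serves as the base case and as the merge, and all merge
rounds are alike. Thus the proof has no matrix view, transposition, 0-1
principle, merging network, heap, sampling or padding. It needs no
divisibility conditions and no special treatment of duplicates, and it
invokes no outside result.

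\section{Algorithmic Framework}
\label{sec:framework}

We use the model of~\cite{SW}. There are $P$ CTAs, each consisting of one warp
of $w\ge2$ threads, numbered $0,\dots,w-1$, and of $M=w^2$ cells of shared
memory. A thread has $\Oh(1)$ registers. A cell or register holds a key or an
integer of $\Oh(\log N)$ bits. Keys are only copied and compared.

In one step a warp executes one instruction, possibly with some threads
inactive. The instruction may be an arithmetic operation, a comparison, a
conflict free access to shared memory or a coalesced access to global memory.
The CTAs run in parallel and can synchronize at barriers. A {\em parallel
scan} amounts to $\Oh(\frac{N}{Pw})$ coalesced accesses per warp. We charge a
full access even if only one thread is active. Throughout, $\log x$ stands for
$\max\{1,\log_2x\}$.

\subsection{Designing Algorithms With Contiguous Accesses}

Call an access {\em contiguous} if the active threads form an interval and,
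for some $p$, each active thread $t$ addresses cell $p+t$. In global memory
such an access is coalesced. In shared memory it is conflict free, because
the numbers $p+t$ are distinct modulo $w$. An access by a single thread is
contiguous, and $n$ consecutive cells can be copied with
$\Oh(\lceil n/w\rceil)$ contiguous accesses. MedianMergesort makes no other
kind of access.

\section{MedianMergesort: Bank-conflict free sorting}

We first sort in shared memory. We then reduce every merge to that task.

\subsection{Base case (Pratt's Shellsort)}

Extend the keys $x_0,\dots,x_{n-1}$ by {\em sentinels} $x_i=-\infty$ for $i<0$
and $x_i=+\infty$ for $i\ge n$. Sentinels are not stored. Call $x$
{\em $k$-sorted} if $x_i\le x_{i+k}$ for all integers $i$. Every $x$ is
$k$-sorted for all $k\ge n$. A {\em pass with gap $h$} replaces $x$ by
\begin{equation}\label{eq:pass}
y_i=\begin{cases}
x_{i-h} & \text{if } x_{i-h}>x_i,\\
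x_{i+h} & \text{else, if } x_i>x_{i+h},\\
x_i & \text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lem:pass}
Let $x$ be $2h$-sorted and $3h$-sorted. Then $y$ is a rearrangement of $x$
that fixes the sentinels. It is $h$-sorted, and it is $k$-sorted whenever $x$
is.
\end{lemma}

\begin{proof}
Call the pair $(i,i+h)$ {\em inverted} if $x_i>x_{i+h}$. Since
$x_{i-h}\le x_{i+h}$, no index $i$ belongs to two inverted pairs, and no
sentinel belongs to any. So the pass just exchanges the keys within each
inverted pair. The same inequality shows that in all three cases
of~\eqref{eq:pass}
\[
y_i=\med(x_{i-h},\,x_i,\,x_{i+h}).
\]
The median is symmetric and nondecreasing in each argument. If $x$ is
$k$-sorted, replacing $i$ by $i+k$ decreases none of the three arguments, so
$y_i\le y_{i+k}$. Finally, $x_{i-h}\le x_{i+2h}$ gives
\[
y_i=\med(x_{i-h},\,x_i,\,x_{i+h})\le\med(x_{i+2h},\,x_i,\,x_{i+h})=y_{i+h}.
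\]
Hence $y$ is $h$-sorted. \qed
\end{proof}

\begin{lemma}\label{lem:base}
A warp can sort $n\le M/2$ consecutive keys in shared memory in
$\Oh(\lceil n/w\rceil\log^2 n)$ time using only contiguous accesses.
\end{lemma}

\begin{proof}
Let $L=\lfloor\log_2n\rfloor$. For $a=L,\dots,0$, and inside this loop for
$b=L,\dots,0$, perform a pass with gap $h=2^a3^b$. When the turn of $h$ comes,
each of $2h$ and $3h$ is either an earlier gap or larger than $n$. By
induction and Lemma~\ref{lem:pass}, after each pass the array is $k$-sorted
for every gap $k$ used so far. The last gap is $1$.

Keep $x$ and $y$ in the two halves of shared memory and exchange their roles
after each pass. For $p=0,w,2w,\dots$, thread $t$ handles $i=p+t$ if $i<n$. It
reads $x_{i-h}$, $x_i$ and $x_{i+h}$, skipping the read of a sentinel, and
writes $y_i$. All four accesses are contiguous. Each of the $(L+1)^2$ passes
thus takes $\Oh(\lceil n/w\rceil)$ time. \qed
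\end{proof}

\subsection{Bank-conflict free merging}

Let $A$ and $B$ be sorted arrays in global memory, indexed from $0$. Let $C$
be their stable merge, with ties resolved in favor of $A$. Write $s(d)$ for
the number of elements of $A$ among the first $d$ elements of $C$. Then, for
$0\le d\le e\le|C|$,
\begin{equation}\label{eq:pieces}
C[d,e)\ \text{ consists of }\ A\bigl[s(d),s(e)\bigr)\ \text{ and }\
B\bigl[d-s(d),\,e-s(e)\bigr).
\end{equation}

\myparagraph{Splitting.}
The values of $s$ can be found without forming $C$.

\begin{lemma}\label{lem:split}
Given $d$ and an interval of at most $\ell$ integers in $[0,|A|]$ that
contains $s(d)$, all threads of a warp can learn $s(d)$ in $\Oh(w+\log\ell)$
time. All accesses are contiguous, and $\Oh(\log\ell)$ of them go to global
memory.
\end{lemma}

\begin{proof}
Extend $B$ by sentinels. For $0\le i<|A|$, the position of $A[i]$ in $C$ is
$i+|\{0\le j<|B| : B[j]<A[i]\}|$. This is less than $d$ exactly when at most
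$d-1-i$ elements of $B$ are smaller than $A[i]$. Therefore
\[
i<s(d)\iff A[i]\le B[d-1-i].
\]
Thread $0$ finds $s(d)$ by binary search with this test. It then writes the
answer into $w$ consecutive cells of shared memory, one at a time, and each
thread reads its own cell. \qed
\end{proof}

\myparagraph{The algorithm.}
Let $m=\lfloor M/2\rfloor$. Divide the positions $0,\dots,N-1$ into
$T=\lceil N/m\rceil$ {\em pages} of length $m$, except that the last may be
shorter. Each warp owns at most $q=\lceil T/P\rceil$ consecutive pages. In
round $0$ it loads each of its pages, sorts it by Lemma~\ref{lem:base} and
writes it back.

Round $r=1,\dots,\lceil\log_2T\rceil$ starts with sorted runs of length
$2^{r-1}m$, of which the last may be shorter. It merges them in pairs into a
second global array. An unpaired run gets an empty partner. The two arrays
exchange roles at the barrier that ends the round.

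Each output page is a segment $C[d,e)$ of the merge of a single pair $A,B$,
and index arithmetic identifies $A$, $B$, $d$ and $e$. A warp produces its
pages from left to right, in three steps each.
\begin{enumerate}
\item Obtain $s(d)$. For the first page of the warp, apply
Lemma~\ref{lem:split} to $[0,|A|]$. For a later page, either $d=0$ and
$s(d)=0$, or $s(d)$ was found in Step~2 of the preceding page.
\item Obtain $s(e)$ by applying Lemma~\ref{lem:split} to
$[s(d),\min\{s(d)+m,|A|\}]$.
\item Copy the two pieces in~\eqref{eq:pieces} side by side into shared
memory, sort them by Lemma~\ref{lem:base}, and write the page.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $M=w^2$ and assume $\frac{N}{Pw}=\Omega(w+\log N)$, which holds in
particular if $P^2M=\Oh(N)$. MedianMergesort deterministically sorts any $N$
keys, not necessarily distinct, with no bank conflicts and with all global
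accesses coalesced. It uses $\Oh(1+\log\frac NM)$ parallel scans and runs in
time
\[
\Oh\!\left(\frac{N}{Pw}\log^2w\,\Bigl(1+\log\frac NM\Bigr)\right)
\subseteq
\Oh\!\left(\frac{N}{Pw}\Bigl(1+\log^2w\,\log\frac Nw\Bigr)\right).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:pieces}, every output page receives the right elements in sorted
order. So each round merges its pairs, and the last round leaves a single
sorted run. All accesses are contiguous.

By Lemmas~\ref{lem:base} and~\ref{lem:split}, a page costs $\Oh(w\log^2w)$
time and $\Oh(m/w+\log m)=\Oh(w)$ global accesses, apart from Step~1. That
step adds $\Oh(w+\log N)$ time and accesses once per round. Since
\[
qw+\log N=\Oh\!\left(\frac{N}{Pw}+w+\log N\right)
=\Oh\!\left(\frac{N}{Pw}\right),
\]
a round takes $\Oh(1)$ parallel scans and $\Oh(\frac{N}{Pw}\log^2w)$ time.
There are $\Oh(1+\log\frac NM)$ rounds.

Finally, $P^2M=\Oh(N)$ means $Pw=\Oh(\sqrt N)$. Then
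$\frac{N}{Pw}=\Omega(\sqrt N)$, while $w+\log N=\Oh(\sqrt N)$. \qed
\end{proof}

\subsection{Optimizations}

Theorem~\ref{thm:main} does not depend on this subsection. The first variant
recovers the shared memory results of~\cite{SW}, and the second saves time.
Both use the fact that distinct addresses within a range of $w$ consecutive
cells lie in distinct banks.

\myparagraph{Sorting in place, with several warps.}
In a pass, let one thread for each $0\le i<n-h$ read cells $i$ and $i+h$, and
exchange them if they are out of order. A warp handles $w$ consecutive values
of $i$ at a time, so there are no conflicts.

Under the hypotheses of Lemma~\ref{lem:pass}, this computes~\eqref{eq:pass}
in any order of execution. Indeed, suppose that so far only pairs inverted in
$x$ have been written to, and let $(i,i+h)$ not be inverted in $x$. Cell $i$
holds $x_{i-h}$ or $x_i$, and cell $i+h$ holds $x_{i+h}$ or $x_{i+2h}$. Each
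of the first two keys is at most each of the last two, so this pair is not
exchanged. Hence only inverted pairs are ever written to. They are disjoint,
so each is read intact and exchanged.

Thus one warp sorts all $w^2$ cells of shared memory in $\Oh(w\log^2w)$ time,
against $\Oh(w\log^3w)$ in~\cite{SW}. If a CTA has $W\le w$ warps and $Ww^2$
cells, the warps can share each pass, with a barrier between passes. They then
sort $Ww^2$ keys in $\Oh(w\log^2w)$ steps per warp.

\myparagraph{Fewer passes when merging.}
Take $m=\lfloor M/4\rfloor$. In Step~3, pad both pieces to length $m$ with
$+\infty$ and interleave them into the other half of shared memory. With
$\lfloor w/2\rfloor$ threads active at a time, this takes $\Oh(w)$ conflict
free steps. The interleaved array is $2$-sorted, hence $2h$-sorted for every
$h$, and by Lemma~\ref{lem:pass} it stays so. The gaps $3^L,\dots,3,1$
therefore suffice, and the padding ends up last and is dropped. A page now
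costs $\Oh(w\log w)$ time in every round after round $0$. Under the
assumptions of Theorem~\ref{thm:main}, the total time becomes
$\Oh(\frac{N}{Pw}\log w\log N)$, with the same bound on scans.

\section{Conclusion}

The guarantees of~\cite{SW} follow from the monotonicity of the median and
from binary search, with every access made to consecutive addresses. Our aim
was the proof. We have not implemented the algorithm and make no claim about
its speed in practice. We also do not reach the optimal shared memory time
of~\cite{AS} or the smaller number of global accesses of~\cite{MMS}.

\end{document}
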